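# A Masked MDP That Names No Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a masked MDP, the learner discovers which actions are valid by trying them. If validity is one linear test in $\mathbb R^d$ whose score is revealed exactly, the regret over episodes of length $H$ is of order $Hd$. We ask what happens when an action must pass $k$ tests, and a failure reveals an exact score but not which test produced it. The mask has only $kd$ parameters, yet we show that the minimax regret is exactly $H\big(\binom{d+k}{k}-1\big)$. This value holds when the first violation is reported ($d\ge2$), when the worst violation is reported ($d\ge 8k$), and when the mask is a $k\times k$ matrix inequality that reports its smallest eigenvalue ($d\ge3$). A single polynomial-time algorithm attains it in all three cases. In fixed dimension, reporting the worst violation rather than the first saves exactly one power of $k$. Finally, we compute the value of error codes: naming the violated test brings the minimax regret down to $Hkd$.

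## 1 Introduction

Reinforcement learning usually takes the set of permitted actions as given. Reboul, Croissant and Halconruy (2026) study applications, such as engineering design, in which checking an action requires an expensive simulation, so that the action *mask* must be learnt. In their model, validity is the sign of one linear score, and trying an action reveals that score. Every new failure fixes a linear direction, which gives a regret of at most $Hd$. They match this bound up to a constant.

A design, however, has several requirements, and a simulator often summarises them in one number. It may stop at the first failed check, return the smallest safety margin, or return the lowest eigenvalue of a stiffness matrix. The learner then knows exactly by how much it failed, but not what it failed. How much does this anonymity cost?

Work on several unknown constraints commonly assumes that feedback is labelled by constraint (*e.g.*, Hutchinson et al., 2024). Bei et al. (2015) study the opposite feedback to ours: in their linear programs, a trial reveals the index of a violated constraint but not its value. The eluder dimension (Russo and Van Roy, 2013) does not settle the question either. A negated ReLU is a minimum of two affine functions, and the eluder dimension of ReLUs diverges as the scale tends to zero (Li et al., 2022).

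The closest phenomenon we know occurs in noiseless bandits with polynomial rewards of degree $p$. There, Huang et al. (2021) show that optimism can need order $d^p$ trials, while sampling random actions needs only about as many trials as there are parameters. Our reports are not polynomial in the features. Nonetheless, the dimension of a space of polynomials turns out to be the exact minimax regret, against every learner.

We fix the model below. Section 2 determines the minimax regret. Its main content is a family of geometric constructions that meet a dimension count with no loss. Section 3 gives the efficient algorithm, and Section 4 applies both to simulators that return error codes.

### 1.1 Setting

Let $\mathcal M=(\mathcal S,\mathcal A,P,r,H)$ be a known finite MDP, with rewards in $[0,1]$, initial law $\varrho$, and known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Under a mask $m:\mathcal S\times\mathcal A\to\{0,1\}$, playing a pair $z$ with $m(z)=0$ is a *failure*: it earns nothing and ends the episode. We write $\mathcal M_m$ for the masked MDP, $J^m_\pi$ for the value of a policy from $\varrho$, and $V^m=\max_\pi J^m_\pi$. Throughout, $d,k\ge2$.

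The unknown parameter is a list $U=(u_1,\dots,u_k)$ of linear forms on $\mathbb R^d$. A pair with feature $\phi$ is valid if $u_j(\phi)\ge0$ for all $j$. A failure produces a *report* $y<0$ according to one of the following rules.

- **First:** $y=u_j(\phi)$ for the smallest $j$ with $u_j(\phi)<0$.
- **Worst:** $y=\min_j u_j(\phi)$.
- **Eigenvalue:** here $U$ is instead a linear map from $\mathbb R^d$ to symmetric $k\times k$ matrices, validity means $U(\phi)\succeq0$, and $y=\lambda_{\min}(U(\phi))$.

Our upper bounds use no feedback from valid actions. Our lower bounds hold even if a valid action reveals all of $U(\phi)$.

The regret of a possibly randomised learner is $R(T)=\sum_{t\le T}(V^m-J^m_{\pi_t})$. For fixed $d,k,H$ and a fixed rule, set
$$
\mathscr R(T)=\sup_{\mathcal M,\varrho,\phi}\ \inf_{\text{learner}}\ \sup_U\ \mathbb E_U[R(T)],\qquad \mathscr R=\sup_T\mathscr R(T),\qquad D=\binom{d+k}{k}.
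$$
We use the convention $\binom ab=0$ for $a<b$.

## 2 Minimax learning of anonymous masks

### 2.1 Minimax regret bounds

**Theorem 2.1.** *We have*
$$\mathscr R=H(D-1)$$
*under the first rule, under the eigenvalue rule if $d\ge3$, and under the worst rule if $d\ge8k$ or $k=2$. Under the worst rule, for all $d$ and $k$,*
$$
D-\binom{d+k-3}{d}-1\ \le\ \frac{\mathscr R}{H}\ \le\ \min\{D-1,\ 4k^{d-1}\}.\tag{1}
$$

The subtracted binomial is at most $(k/(d+k))^3D$. The worst rule therefore has regret of order $HD$ whenever $k=O(d)$. For fixed $d$, on the other hand, (1) gives $\Theta(Hk^{d-1})$, against $\Theta(Hk^d)$ under the first rule.

The instances that give the exact constant use very rare states, and so need a very large $T$. They become linear MDPs once two coordinates are appended to the features. The next result shows that the blow-up also occurs immediately, in a linear MDP whose rewards, transitions and mask share the same $d$ features.

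**Theorem 2.2.** *Under the first rule with $d\ge3$, there is a one-state linear MDP on which every learner has, for every $T$,*
$$\sup_U\mathbb E_U[R(T)]\ge\frac H{24}\min\{T,D\}.$$
*Under any of the three rules with $k<d$, the same holds with the bound $\frac H4\min\{T,\binom dk\}$.*

The second instance is simple. Actions are indicator vectors of $k$-subsets of $[d]$, and each test checks for one element of a secret subset. Every wrong action then reports $-1$. Appendix B.4 gives both constructions.

### 2.2 Reduction to chains

A *chain* of length $N$ consists of vectors $\phi_1,\dots,\phi_N$ and parameters $U_\star,U_1,\dots,U_N$ such that, for every $t$:

- $\phi_t$ is invalid under $U_\star$ and valid under $U_t$;
- for $s<t$, the vector $\phi_s$ is invalid under $U_t$, with the same report as under $U_\star$.

Let $L(d,k)$ be the supremum of the lengths of chains. This is a one-sided, zero-scale variant of the eluder dimension of Foster et al. (2021).

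**Proposition 2.3.** *For each rule, $\mathscr R=H\,L(d,k)$.*

*Proof.* Suppose the learner plays an optimal policy $\pi$ of $\mathcal M_{\hat m}$, for some mask $\hat m\ge m$. Call a failure at a pair with $\hat m(z)=1$ a *surprise*. Rewards are nonnegative, so $V^m\le V^{\hat m}$. The trajectories of $\pi$ in the two MDPs can be coupled until a surprise occurs. Hence
$$
V^m-J_\pi^m\le J_\pi^{\hat m}-J_\pi^m\le H\,\mathbb P(\text{surprise}).\tag{2}
$$
Now set $\hat m(z)=1$ exactly when $z$ is valid under some parameter that reproduces all past failures and their reports. This is the *action optimism* of Reboul et al. (2026, Appendix D). Its surprises form a chain, so its regret is at most $H\,L(d,k)$. The reverse inequality is proved in Appendix B.1. ∎

### 2.3 Building long chains

We build chains by induction on the dimension, using an affine version of the same object.

A *test of size $e$* on $\mathbb R^n$ is a list of at most $e$ affine functions. Under the eigenvalue rule, it is an affine map into symmetric matrices of order at most $e$. A test is *positive* at $x$ if all its entries, or all its eigenvalues, are positive there. The empty test is positive everywhere. A test is *tight* at $x$ if, according to the rule:

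- it has a nonpositive entry at $x$, and the first such entry is zero;
- its smallest entry at $x$ is zero;
- its smallest eigenvalue at $x$ is zero.

A *tower* is a sequence of points $x_1,\dots,x_N$ with tests $G_1,\dots,G_N$, such that $G_t$ is positive at $x_t$ and tight at $x_1,\dots,x_{t-1}$. Let $M(n,e)$ be the supremum of the lengths of towers in $\mathbb R^n$ with tests of size $e$. In particular, $M(n,0)=1$.

**Lemma 2.4.** *For each rule, and all $n\ge2$ and $e\ge1$,*
$$\sum_{j=1}^e M(n-1,j)\ \le\ L(n,e)\ \le\ M(n,e)-1.$$

The proof, in Appendix B.2, places one tower on a level set of each true constraint. The lemma gives Pascal's recursion as an inequality, so it remains to find good base cases.

**Lemma 2.5.** *Let $e\ge1$.*

- *(a) Under the first rule, $M(1,e)\ge e+1$.*
- *(b) Under the worst rule, $M(1,e)\ge\min\{e+1,3\}$. Moreover, $M(n,e)\le4e^{n-1}$ if $e\ge2$.*
- *(c) Under the eigenvalue rule, $M(2,e)\ge\binom{e+2}{2}$.*
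- *(d) Under the worst rule, $M(n,e)\ge\binom{n+e}{e}$ if $n\ge8e-1$.*

The obstacle in (c) and (d) is concavity of the report, which prevents a tower from having four collinear points. The induction therefore cannot start on a line without loss. In (c), we start on the inner oval of a plane curve. In (d), we spread the points over deformed cubes and use an error-correcting code to keep them in convex position. The proofs are in Appendix B.3.

*Proof of Theorem 2.1.* The bound $\mathscr R\le H(D-1)$ is Theorem 3.1 below. The bound $\mathscr R\le 4Hk^{d-1}$ follows from Proposition 2.3 and Lemmas 2.4 and 2.5(b).

For the lower bounds, Lemma 2.4 gives
$$M(n,e)\ \ge\ L(n,e)+1\ \ge\ \sum_{j=0}^eM(n-1,j).\tag{3}$$
Recall that $\sum_{j=0}^e\binom{n-1+j}{n-1}=\binom{n+e}{n}$. So if $M(n_0,e)\ge\binom{n_0+e}{e}$ for all $e\le k$, then $L(d,k)\ge D-1$ for all $d>n_0$. Parts (a), (c) and (d) of Lemma 2.5 provide $n_0=1$, $n_0=2$ and $n_0=8k-1$, respectively.

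Finally, $\min\{e+1,3\}=\binom{e+1}1-\binom{e-2}1$. Starting (3) from part (b) therefore gives $L(d,k)+1\ge D-\binom{d+k-3}{d}$. The correction vanishes when $k=2$. Proposition 2.3 concludes the proof. ∎

## 3 Efficient exploration

A direct implementation of action optimism searches over all assignments of past reports to constraints. We avoid this search by multiplying the constraints together, a device from algebraic subspace clustering (Vidal et al., 2005). The dimension count that follows is in the tradition of skew set-pair inequalities (Frankl, 1982).

Let $\kappa(x,x')=(1+\langle x,x'\rangle)^k$. Then $\kappa(x,x')=\langle\nu(x),\nu(x')\rangle$, where $\nu(x)\in\mathbb R^D$ lists all monomials of degree at most $k$, with positive weights. Let $X$ be a finite set whose images under $\nu$ are independent. Write $K_X$ for its Gram matrix and $\kappa_X(x)=(\kappa(x,x'))_{x'\in X}$. Then
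$$
\Delta_X(x):=\kappa(x,x)-\kappa_X(x)^\top K_X^{-1}\kappa_X(x)
$$
is the squared distance from $\nu(x)$ to $\operatorname{span}\nu(X)$. The algorithm discards a pair if this distance vanishes anywhere on the ray through its feature.

> **Algorithm 1: Ray optimism**
>
> Start with $X=\emptyset$. In each episode:
> 1. Set $\hat m(z)=0$ if $\lambda\mapsto\Delta_X(\lambda\phi(z))$ has a root in $(0,\infty)$, and $\hat m(z)=1$ otherwise.
> 2. Play an optimal policy of $\mathcal M_{\hat m}$.
> 3. If a pair $z$ with $\hat m(z)=1$ fails with report $y$, add $\phi(z)/|y|$ to $X$.

**Theorem 3.1.** *Suppose each report is the score of some violated constraint, or some negative eigenvalue of $U(\phi)$. Then Algorithm 1 satisfies*
$$\mathbb E_U[R(T)]\le H\min\{T,D-1\}.$$
*Each episode takes $\operatorname{poly}(d,k,H,|\mathcal S|,|\mathcal A|)$ arithmetic operations and comparisons.*

*Proof.* Let $p(x)=\prod_j(1+u_j(x))$, or $p(x)=\det(I+U(x))$ in the matrix case. This polynomial has degree at most $k$, so it is a linear function of $\nu(x)$. The normalisation in step 3 makes it vanish on $X$.

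If $z$ is discarded, then $\nu(\lambda\phi(z))\in\operatorname{span}\nu(X)$ for some $\lambda>0$, and so $p(\lambda\phi(z))=0$. A valid pair would have $p(\lambda\phi(z))\ge1$. Thus $\hat m\ge m$.

At a surprise, $\Delta_X(\phi(z)/|y|)>0$ because $z$ was kept. The vectors $\nu(X)$ therefore remain independent. They lie in a hyperplane of $\mathbb R^D$, since $p$ vanishes on $X$ and $p(0)=1$. There are thus at most $D-1$ surprises, and (2) gives the regret bound.

A pair that has failed is never kept again, so $|X|\le|\mathcal S||\mathcal A|$. The polynomial in step 1 has degree at most $2k$, and its coefficients are computed from $K_X^{-1}$ without forming $\nu$. It is nonzero at $\lambda=0$, again because $p(0)=1$. Sturm's algorithm decides whether it has a positive root. Step 2 is value iteration. ∎

With Theorem 2.2, this gives $\mathscr R(T)=\Theta(H\min\{T,D\})$ under the first rule for all $d\ge3$, with absolute constants.

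Large regret requires many features to share hyperplanes, as indicator features do. For features in general position, one can take $c=d-1$ in the following bound.

**Proposition 3.2.** *Consider the first or the worst rule. If no hyperplane through the origin contains more than $c$ distinct feature vectors, then action optimism has regret at most $Hk(kc+1)$.*

*Proof.* The vectors of a chain are distinct. Assign each to a true constraint $u_j$ that produces its report, and let $\phi_t$ be the last vector assigned to $u_j$. No form of $U_t$ equals $u_j$, because $\phi_t$ is valid under $U_t$. Every earlier vector assigned to $u_j$ lies in $\ker(u-u_j)$ for one of the $k$ forms $u$ of $U_t$. Hence at most $kc+1$ vectors are assigned to $u_j$. Sum over $j$ and apply (2). ∎

## 4 Application to Error Codes

The designer of a simulator can often attach a coarse error code to the report. Split $[k]$ into consecutive groups of sizes $k_1,\dots,k_g$. Suppose that a failure also reveals the group of the constraint that produced the report, with ties going to the smallest index.

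**Theorem 4.1.** *With error codes,*
$$
\mathscr R=H\sum_{l=1}^g\left(\binom{d+k_l}{k_l}-1\right).
$$
*This holds under the first rule, and under the worst rule if each group has $k_l\le2$ or $8k_l\le d$. In particular, naming the constraint gives $\mathscr R=Hkd$ under both rules.*

The proof is in Appendix B.5. As an example, take $d=k=20$ under the first rule.

| Equal-sized groups | $\mathscr R/H$ |
|---|---:|
| 1 (no code) | 137,846,528,819 |
| 2 | 60,090,028 |
| 4 | 212,516 |
| 20 (full names) | 400 |

For fixed even $k$ and large $d$, one bit of error code reduces $\mathscr R/H$ from order $d^k$ to order $d^{k/2}$.

## 5 Conclusion

With several anonymous constraints, exact scores still give a regret that is bounded independently of the number of episodes, states and actions. That regret is governed by the dimension of the space of polynomials of degree at most $k$, and no exploration strategy improves on it in the worst case. Naming the constraint restores the parameter count $kd$.

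One case remains inexact. Under the worst rule with $k\ge3$ and $d<8k$, we have only the two bounds in (1). Our upper bounds also rely on noiseless reports, as those of the original model do.

# Appendix

Appendix A recalls the notation. Appendix B contains the deferred proofs.

## A Notations

| Symbol | Meaning |
|---|---|
| $d,\ k,\ H$ | feature dimension, number of constraints, horizon |
| $U,\ y$ | mask parameter, report of a failure |
| $m,\ \hat m$ | true mask, optimistic mask |
| $D$ | $\binom{d+k}{k}$ |
| $\mathscr R(T),\ \mathscr R$ | minimax regret over $T$ episodes, its supremum over $T$ |
| $L(n,e),\ M(n,e)$ | maximal lengths of chains and towers in dimension $n$ with size $e$ |

## B Proofs

### B.1 Proof of the lower bound in Proposition 2.3

We present the vectors of a chain in order by giving them rapidly decreasing probabilities. A similar device is used for eluder sequences by Hanneke and Xu (2024).

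Fix a chain of length $N$ and $\eta\in(0,1/2)$. The MDP has states $s_1,\dots,s_N,s_\infty$. At $s_t$ there are two actions, both leading to $s_\infty$:

- a *door*, with feature $\phi_t$ and reward $1$;
- a *bypass*, with feature $0$ and reward $1-\eta$.

At $s_\infty$, every action has feature $0$ and reward $1$, and stays there. Actions with feature $0$ are always valid and reveal nothing. To obtain a linear MDP, one can append $(0,1)$ to the features of the bypasses and $(1,0)$ to all the others.

Set $n=\lceil HN/\eta^2\rceil$, $\varepsilon=\eta/(2n)$, and $\varrho(s_t)\propto\varepsilon^t$ for $t\le N$. Let $E_t$ be the event that, within $T$ episodes, $s_t$ is drawn $n$ times before any of $s_{t+1},\dots,s_N$ is drawn. A draw from $\{s_t,\dots,s_N\}$ equals $s_t$ with probability at least $1-\varepsilon$. So for $T$ large enough, $\mathbb P(E_t)\ge1-\eta$ for all $t$.

Consider a learner whose expected regret is at most $HN$ under every parameter, since otherwise there is nothing to prove. Let $B_t$ be the event that $E_t$ holds and the learner takes the bypass on each of its first $n$ visits to $s_t$.

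This event is decided by the $n$-th visit. On it, the only doors tried up to then have indices below $t$, and $U_\star$ and $U_t$ give identical feedback on those doors. Hence $\mathbb P_{U_\star}(B_t)=\mathbb P_{U_t}(B_t)$.

Under $U_t$, each bypass at $s_t$ costs $\eta$. Thus $n\eta\,\mathbb P_{U_t}(B_t)\le HN$, which gives $\mathbb P_{U_t}(B_t)\le\eta$. Under $U_\star$, each door is therefore tried with probability at least $1-2\eta$, at a cost of $H-\eta$. The regret is at least $N(1-2\eta)(H-\eta)$. Let $\eta\to0$. ∎

### B.2 Proof of Lemma 2.4

**From chains to towers.** Take a chain with reports $y_t$ under $U_\star$, and put $x_t=\phi_t/|y_t|$. Let $G_t=\mathbf 1+U_t$, where $\mathbf 1$ is the all-ones list or the identity matrix. Reports are positively homogeneous, so $G_t$ is tight at the earlier points and positive at $x_t$. Appending $x_{N+1}=0$, with the test $\mathbf 1+U_\star$, gives a tower of length $N+1$.

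**From towers to chains.** For $i\in[e]$, define
$$w_i(x)=2x^{(2)}-(2i+1)x^{(1)},\qquad c_i=(1,i,0,\dots,0),\qquad F_i=\{w_i=-1\},$$
where $x^{(1)},x^{(2)}$ are the first two coordinates. Since $w_j(c_i)=2(i-j)-1$, we have $c_i\in F_i$, and $w_j(c_i)>0$ for $j<i$.

Take a tower in $\mathbb R^{n-1}$ with tests of size $e-i+1$. Place an affine copy of it in $F_i$, so close to $c_i$ that $w_1,\dots,w_{i-1}$ are positive on it. Call this copy *block $i$*.

Let $x_t$ be a point of block $i$, with test $G_t$. Choose $a>0$ so that every positive entry, or positive eigenvalue, of $aG_t$ at a point of the block is at least $1$. Since $0\notin F_i$, the affine map $aG_t-\mathbf 1$ on $F_i$ extends to a linear map $W_t$ on $\mathbb R^n$. Under $W_t$, the point $x_t$ is valid, and every earlier point of the block reports $-1$.

Now multiply the points of block $i$ by $K^i$, and divide $w_i$ and the maps $W_t$ of that block by $K^i$. This preserves all signs, and the values of these maps on their own block. For $K$ large, their values on all earlier blocks have absolute value, or operator norm, below $1$.

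List the blocks in increasing order. For $x_t$ in block $i$, set
$$U_\star=(w_1,\dots,w_e),\qquad U_t=(w_1,\dots,w_{i-1},W_t,0,\dots,0).$$
Under the eigenvalue rule, read these lists as block-diagonal matrices.

On block $j$, the forms before $w_j$ are positive, $w_j$ equals $-1$, and the later forms exceed $-1$. So $U_\star$ reports $-1$ on every block. For the same reason, $U_t$ reports $-1$ on the blocks $j<i$. On block $i$, the forms $w_1,\dots,w_{i-1}$ are positive, so $U_t$ behaves as $W_t$. The concatenated blocks thus form a chain. ∎

### B.3 Proof of Lemma 2.5

**Part (a).** Take the points $0,1,\dots,e$. Give the point $t$ the test $(x,\,x-1,\,\dots,\,x-t+1)$.

**Part (b).** For the lower bound, take the points $0,2,1$, with the empty test, the test $(x)$ and the test $(x,2-x)$. If $e=1$, keep the first two.

For the upper bound, note that the points of a tower are distinct. On a line, the minimum of the last test is concave and positive at the last point, so it has at most two zeros. Thus $M(1,e)\le3$.

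In $\mathbb R^n$, all points but the last lie on the zero sets of the entries of the last test. These are at most $e$ hyperplanes, and the points on each form a tower in that hyperplane. Hence $M(n,e)\le1+eM(n-1,e)$. For $e\ge2$, this gives
$$M(n,e)\le3e^{n-1}+\frac{e^{n-1}-1}{e-1}\le4e^{n-1}.$$

**Part (c).** For $e=1$, take the vertices of a triangle. For $e\ge2$, we use the following theorem.

> *(Helton and Vinnikov, 2007.) Let $p$ be a real polynomial of degree $e$ on $\mathbb R^2$ with $p(0)=1$. Suppose that $\lambda\mapsto p(\lambda v)$ has only real zeros for every $v\in\mathbb R^2$. Then $p=\det G$ for an affine map $G$ into real symmetric $e\times e$ matrices with $G(0)=I$.*

Let $\mathcal P$ be the space of real polynomials of degree at most $e$ on $\mathbb R^2$, and let $N=\dim\mathcal P=\binom{e+2}2$. For $p\in\mathcal P$ and a unit vector $v$, write $p^v(\mu)=\mu^ep(v/\mu)$. This is a polynomial in $\mu$ with leading coefficient $p(0)$.

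Let $\Omega$ be the set of $p$ with $p(0)>0$ such that every $p^v$ has $e$ distinct real roots, the largest of which is positive. By compactness of the unit circle, $\Omega$ is open. It contains $\prod_{j=1}^{\lfloor e/2\rfloor}(1-j^2\|x\|^2)$. Every member of $\Omega$ has only real zeros on lines through the origin.

Polynomials of degree $e$ that are irreducible over $\mathbb C$ are dense in $\mathcal P$, so we may pick such a $p\in\Omega$. Let $\mu(v)$ be the largest root of $p^v$. The set $\Gamma=\{v/\mu(v):\|v\|=1\}$ is an infinite subset of $\{p=0\}$. By Bézout's theorem, the only members of $\mathcal P$ that vanish on $\Gamma$ are scalar multiples of $p$. Evaluations at points of $\Gamma$ therefore have rank $N-1$. So there are points $x_s=v_s/\mu(v_s)$ and polynomials $q_t\in\mathcal P$ with
$$q_t(x_s)=\mathbb 1\{s=t\},\qquad s,t\in[N-1].$$

Put $p_t=p+\varepsilon q_t$. For small $\varepsilon>0$, we have $p_t\in\Omega$, and all roots of $p_t^{v_s}$ other than the largest lie below $\mu(v_s)$.

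- If $s\ne t$, then $\mu(v_s)$ is a root of $p_t^{v_s}$, hence the largest. So $p_t>0$ on the segment $[0,x_s)$, and $p_t(x_s)=0$.
- If $s=t$, then $p_t^{v_t}(\mu(v_t))>0$, so the largest root also lies below $\mu(v_t)$. So $p_t>0$ on $[0,x_t]$.

Let $G_t$ represent $p_t/p_t(0)$ as in the theorem. Following its smallest eigenvalue along these segments from $G_t(0)=I$, we see that $G_t$ is positive at $x_t$ and tight at every other $x_s$. Finally, append $x_N=0$, with a representation of $p/p(0)$ as its test.

**Part (d).** The construction nests deformed cubes, in the spirit of the deformed products of Amenta and Ziegler (1999). Let $q=n-1\ge8e-2$, and write points as $(v,h)\in\mathbb R^q\times\mathbb R$.

*A code.* There are $\sigma^0,\dots,\sigma^e\in\{\pm1\}^q$ at pairwise Hamming distance at least $2e$. Indeed, the least power of two that is at least $4e$ is at most $8e-2$. Take $e+1$ rows of the Sylvester–Hadamard matrix of that order, padded with ones.

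*The index set.* The points are indexed by triples $(\alpha,b,I)$, with $\alpha\in\mathbb Z_{\ge0}^q$, $b\in\mathbb Z_{\ge0}$ and $I\subseteq[q]$, such that
$$2\sum_i\alpha_i+b+|I|\le e.\tag{4}$$
The number of triples is the coefficient of $\zeta^e$ in
$$\frac{(1+\zeta)^q}{(1-\zeta^2)^q(1-\zeta)^2}=(1-\zeta)^{-(n+1)},$$
which is $\binom{n+e}{e}$. Order the triples lexicographically by $\alpha$, then by $b$, then by $|I|$, breaking ties arbitrarily.

*The affine functions.* Let $\tau_a(s)=s^2-(s-4a)^2$, which is affine in $s$. Let $Q_b(v)=e-b-\frac12(q-\langle\sigma^b,v\rangle)$, so that $Q_b(\sigma)=e-b-\operatorname{dist}(\sigma,\sigma^b)$ on sign vectors. For a small $\varepsilon>0$, define
$$h_0^\alpha=h,\qquad h_i^\alpha=\frac{h_{i-1}^\alpha-\tau_{\alpha_i}(v_i)-1}{\varepsilon}\quad(i\in[q]).$$
The function $h_i^\alpha$ depends on $\alpha$ only through $\alpha_1,\dots,\alpha_i$. For $i\in[q]$, $a,b\in\{0,\dots,e\}$ and $\xi=\pm1$, define the *walls* and the *roofs*
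$$
\ell^\alpha_{i,a,\xi}=h^\alpha_{i-1}-\tau_a(v_i)-\xi(v_i-4a),\qquad \rho^\alpha_b=h^\alpha_q-Q_b(v-4\alpha).
$$

*The points.* Fix $(\alpha,b,I)$, and let $\sigma$ be $\sigma^b$ with the signs in $I$ flipped. The point $x(\alpha,b,I)$ is the common zero of the walls $\ell^\alpha_{i,\alpha_i,\sigma_i}$, $i\in[q]$, and the roof $\rho_b^\alpha$. Writing $h_i$ for the value of $h_i^\alpha$ there, these conditions read
$$
v_i=4\alpha_i+\sigma_i(1+\varepsilon h_i),\qquad h_{i-1}=\tau_{\alpha_i}(v_i)+1+\varepsilon h_i,\qquad h_q=Q_b(v-4\alpha).
$$
This square linear system in $(v,h_0,\dots,h_q)$ has a unique solution at $\varepsilon=0$. It therefore has a unique solution for small $\varepsilon$, which converges as $\varepsilon\to0$. In particular, the $h_i$ stay bounded and $v\to4\alpha+\sigma$.

*Claim: for small $\varepsilon$, every wall and roof other than these $q+1$ defining functions is positive at $x(\alpha,b,I)$.* Consider one with superscript $\alpha'$. It involves $h_r^{\alpha'}$, where $r=i-1$ for a wall and $r=q$ for a roof. There are three cases.

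1. *The vectors $\alpha'$ and $\alpha$ differ at some index at most $r$.* Let $j$ be the first such index. Then
$$\varepsilon h_j^{\alpha'}=\tau_{\alpha_j}(v_j)-\tau_{\alpha'_j}(v_j)+\varepsilon h_j\ \longrightarrow\ \big(4(\alpha_j-\alpha_j')+\sigma_j\big)^2-1\ge8.$$
So $h_j^{\alpha'}\to+\infty$, and by the recursion $h_r^{\alpha'}\to+\infty$. The other terms stay bounded.

2. *The function is a wall $\ell^\alpha_{i,a,\xi}$.* If $a=\alpha_i$ and $\xi=-\sigma_i$, its value tends to $2$. If $a\ne\alpha_i$, put $w=4(\alpha_i-a)+\sigma_i$, so that $|w|\ge3$. The value then tends to $w^2-\xi w\ge6$.

3. *The function is a roof $\rho^\alpha_{b'}$ with $b'\ne b$.* Its value tends to $Q_b(\sigma)-Q_{b'}(\sigma)$. By (4), $Q_b(\sigma)=e-b-|I|\ge0$. By the distance of the code,
$$Q_{b'}(\sigma)\le e-b'-(2e-|I|)\le-b-b'<0.$$

There are finitely many points and functions, so one $\varepsilon$ works for all of them. This proves the claim.

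*The tests.* The test of $x(\alpha,b,I)$ consists of:

- both walls $\ell^\alpha_{i,a,\pm1}$, for every $i$ and every $a<\alpha_i$;
- the roofs $\rho^\alpha_{b'}$, for $b'<b$;
- the walls $\ell^\alpha_{i,\alpha_i,\sigma_i^b}$, for $i\in I$.

By (4), it has at most $e$ entries. By the claim, it is positive at its own point and nonnegative at all the others. It remains to find an entry that vanishes at each earlier point $x(\alpha',b',I')$.

If $\alpha'\ne\alpha$, then $\alpha'_i<\alpha_i$ at the first index $i$ where they differ, and one of the two walls $\ell^\alpha_{i,\alpha'_i,\pm1}$ vanishes. If $\alpha'=\alpha$ and $b'<b$, then $\rho^\alpha_{b'}$ vanishes. Otherwise $(\alpha',b')=(\alpha,b)$, $I'\neq I$ and $|I'|\le|I|$. There is then some $i\in I\setminus I'$, and $\ell^\alpha_{i,\alpha_i,\sigma_i^b}$ vanishes. The points thus form a tower. ∎

### B.4 Proof of Theorem 2.2

Take one state and $N\ge2$ actions, each looping with reward $1$. This is a linear MDP whenever some linear form equals $1$ on all the features.

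Suppose that, for each $J\in[N]$, there is a parameter under which only action $J$ is valid, and every action $i\ne J$ gives a report $y_i$ that does not depend on $J$. We argue as in Theorem 2.1 of Reboul et al. (2026). Draw $J$ uniformly and condition on the learner's randomness. The actions tried along the history in which everything fails do not depend on $J$. So the first $t$ episodes all fail at their first step with probability at least $1-t/N$. The regret is then at least
$$H\sum_{t\le\min\{T,N\}}\Big(1-\frac tN\Big)\ \ge\ \frac H4\min\{T,N\}.$$
It remains to construct such families.

**Any rule, $k<d$.** The features are the indicator vectors of the $k$-subsets of $[d]$. For a subset $J$, use the constraints $2x^{(j)}-\frac1k\sum_l x^{(l)}$ for $j\in J$, placed on a diagonal under the eigenvalue rule. All scores are $\pm1$, and only $J$ is valid. This gives $N=\binom dk$.

**First rule, $d\ge3$.** Use features $(1,x)$ with $x\in\mathbb R^{d-1}$, so that constraints are affine functions of $x$. Put $g=\lfloor k/(2d)\rfloor+1$ and $e=k-g+1$. Choose distinct unit vectors $c_1,\dots,c_g$, and a number $\theta<1$ that exceeds all their pairwise inner products. Then $w_i(x)=\theta-\langle c_i,x\rangle$ is negative near $c_i$ and positive near every other $c_j$.

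Take a small simplex near each $c_i$, with barycentric coordinates $b_1,\dots,b_d$ scaled to sum to $e$. The actions of cluster $i$ are the points with $b\in\mathbb Z_{\ge0}^d$. They form the principal lattice of interpolation theory (see Chung and Yao, 1977).

Consider the action of cluster $i$ with coordinates $\beta$. Its parameter lists the $g-1$ functions $w_j$ with $j\ne i$, followed by the $e$ functions
$$w_i+a\,(b_l-s),\qquad l=1,\dots,d,\quad s=0,\dots,\beta_l-1,$$
in lexicographic order of $(l,s)$. Here $a$ is the maximum of $|w_i|$ on the cluster.

The chosen action is valid, since every $b_l-s$ is at least $1$ there. An action $x$ in another cluster $j$ reports $w_j(x)$. At any other action $x$ of cluster $i$, some $b_l$ is smaller than $\beta_l$. The first nonpositive integer $b_l-s$ in the list is then zero, so the report is $w_i(x)$. The reports therefore do not depend on which action is valid.

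There are $N=g\binom{d+k-g}{d-1}$ actions, and
$$
\frac{\binom{d+k-g}{d-1}}{\binom{d+k-1}{d-1}}=\prod_{l=1}^{d-1}\Big(1-\frac{g-1}{k+l}\Big)\ge1-\frac{d(g-1)}{k}\ge\frac12 .
$$
Moreover, $\binom{d+k-1}{d-1}=\frac{d}{d+k}D$ and $g\ge\max\{1,\frac k{2d}\}\ge\frac{d+k}{3d}$. Hence $N\ge D/6$. ∎

### B.5 Proof of Theorem 4.1

For the upper bound, run Algorithm 1 with one set $X_l$ for each group $l$, using the kernel of degree $k_l$. Record each surprise in the set of its reported group, and discard a pair as soon as any group discards it. The proof of Theorem 3.1 applies to the product of $1+u_j$ over group $l$. It shows that no valid pair is discarded, and that group $l$ causes at most $\binom{d+k_l}{k_l}-1$ surprises.

For the lower bound, regard the code as part of the report. The argument of Appendix B.1 is unchanged. In Appendix B.2, with $n=d$ and $e=k$, give block $i$ tests of size $e_i$, where $e_i$ is the number of indices $j\ge i$ in the group of $i$. Then $W_t$ occupies only positions in that group.

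At earlier points of block $i$, both $U_t$ and $U_\star$ therefore return the group of $i$. On a block $j<i$, both return the group of $j$. So the construction is still a chain. Group $l$ contributes $\sum_{e=1}^{k_l}M(d-1,e)$ vectors to it. As in the proof of Theorem 2.1, this sum is at least $\binom{d+k_l}{k_l}-1$ under the stated conditions. ∎
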